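# Learning Jointly from Demonstration and Preference Breaks the Metric Distortion Barrier in Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment with Integrated Human Feedback (AIHF; Li et al., 2024) trains on demonstrations and pairwise preferences together. We show that when users disagree, joint training has a worst-case advantage that persists with unlimited data. We use the metric model of social choice: users and finitely many responses lie in an unknown metric space, and users prefer nearer responses. In this model, no method that uses only demonstrations or only preferences can guarantee a cost below 3 times the optimum. The same bound holds for KL-regularized tuning of the demonstration distribution, and for mixtures of two separately trained, label-symmetric policies.

We prove that every fixed point of tabular AIHF with on-policy comparisons has cost at most **2.458** times the optimum when the demonstration weight is $w=1/5$. For positive $w$, the worst-case factor is below 3 if and only if $w<1$. No method based on these two kinds of data can guarantee a factor below $13/6$. We also give a single-loop algorithm that asks each user one question. It attains our upper bound against the best response in a given candidate pool, up to an additive error that vanishes at a rate independent of the total number of responses.

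## 1 Introduction

Language models are aligned with two kinds of human data. A demonstration shows the response a person would give, and a preference shows which of two responses the person likes better. Reinforcement learning from human feedback (RLHF) uses them in successive stages (Ouyang et al., 2022). Li et al. (2024) proposed AIHF, which fits one reward and one policy to both. They supported it with experiments, a stationarity guarantee, and tabular examples in which pooling the data reduces variance or repairs missing coverage.

Those examples assume that one true reward explains all the data. Under that assumption, unlimited demonstrations with full coverage already determine the target policy. Real users disagree, and then the two sources carry different information. Demonstrations show individual favorites, but miss a compromise that is nobody's favorite. Pairwise win rates can reveal the compromise, but need not distinguish a response that many users put first from one that nobody does. We ask whether joint learning can turn this difference into a guarantee that neither source provides alone.

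We measure quality by *metric distortion*, the worst-case ratio between the users' average cost under the learned policy and under the best response. Demonstrations alone and preferences alone each give distortion exactly 3. Going below 3 was a long-standing problem even when every user reports a complete ranking (Charikar et al., 2024). To our knowledge, no bound below 3 was known from first choices and pairwise win rates.

**Contribution.** We study the policies at which tabular AIHF comes to rest when it is repeated with comparisons drawn from its own policy.

- For demonstration weight $0<w\le1$, their distortion lies between $2+w$ and
$$D(w)=2+w+(1+w)\big(\sqrt{1+w}-\sqrt{2w}\big)^2 .$$
Here $D(w)<3$ for $0<w<1$, and $D(1/5)<2.458$. For $w\ge1$ the distortion is at least 3 (Theorems 3.1 and 3.2). The upper bound extends to noisy users with an additive error.
- Two natural ways of combining the sources stay at 3 or above: reweighting the demonstration distribution, and mixing separately trained label-symmetric policies (Theorem 3.2).
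- Every rule based on these data has distortion at least $13/6$ (Theorem 3.3). We do not close the gap between $13/6$ and $2.458$.
- Against the best response in a pool $B_0$, the factor $D(w)$ is attained up to $\epsilon$ times the diameter of the response set. This takes $\tilde O(\epsilon^{-2})$ demonstrations and $\tilde O(|B_0|\epsilon^{-2}+\epsilon^{-4})$ comparisons (Theorem 4.1).

## 2 Preliminaries and Related Work

### 2.1 Notation

**The Population Model.** Fix a prompt and a finite set $\mathcal A$ of responses. A policy is a distribution $\pi$ on $\mathcal A$. The responses and a random user $u$ lie in a pseudometric space whose distance $d$ is unknown to the learner. The user's reward for response $i$ is $-d(u,i)$. We assume finite expected distances and define the costs
$$C(i)=\mathbb E\,d(u,i),\qquad C(\pi)=\sum_i\pi_iC(i).$$
Let $\Delta$ be the diameter of $\mathcal A$.

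Each user has a strict ranking $\succ_u$ of $\mathcal A$, with first choice $\tau_u$. The noise in this ranking is
$$\xi_u=\max_{i\succeq_u j}\big(d(u,i)-d(u,j)\big)\ge0,\qquad \bar\xi=\mathbb E\,\xi_u .$$
The population is *noiseless* if $\bar\xi=0$. Ties in distance may be broken arbitrarily. We write $C_0=\mathbb E\,d(u,\tau_u)$ for the cost of giving every user her own first choice.

**Human Feedback Data.** A demonstration is the first choice of a random user. A preference is a random user's comparison of two given responses. Each user answers one question, so unlimited data reveal exactly
$$p_i=\Pr(\tau_u=i),\qquad M_{ij}=\Pr(i\succ_u j)-\Pr(j\succ_u i).$$
The matrix $M$ is skew-symmetric, with entries in $[-1,1]$.

**Distortion.** A *rule* maps $(p,M)$ to a policy $\pi$. Its *distortion* is the least $D$ such that $C(\pi)\le D\min_oC(o)$ for every finite $\mathcal A$ and every noiseless population. A rule is *label-symmetric* if renaming the responses renames its output accordingly.

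### 2.2 The RLHF Pipeline

With tabular policies and unlimited data, supervised fine-tuning (SFT) returns $p$. A reward $\widehat R$ is then fitted to the preferences, and KL-regularized policy optimization at temperature $\beta$ returns
$$\pi^{\rm RLHF}_i\ \propto\ p_i\exp(\widehat R_i/\beta).\tag{1}$$
This is the baseline in Section 3.4 of Li et al. (2024).

### 2.3 Learning from a Single Source

Metric distortion is due to Anshelevich et al. (2018). In voting terms SFT is random dictatorship, which has distortion 3 (Anshelevich and Postl, 2017). Unregularized Nash learning (Munos et al., 2024) returns a maximal lottery, that is, a policy with $M\pi\le0$ (Maura-Rivero et al., 2025). It also has distortion 3 (Charikar et al., 2024). These values are optimal for rules that use only $p$ or only $M$ (Gross et al., 2017; Goel et al., 2017). Gölz et al. (2025) study the distortion of preference-based alignment in a different model, with bounded utilities.

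### 2.4 Joint Learning and Richer Feedback

Ibarz et al. (2018) and Bıyık et al. (2022) combine demonstrations and preferences to learn a single reward. In voting, Fain et al. (2019) let a random referee compare two users' favorites, and bound the second moment of the cost ratio. Their rule outputs only demonstrated responses, so its distortion is at least 3.

With complete rankings, Charikar et al. (2024) obtained distortion 2.753. Frank (2026) and Ye (2026) improved this to $5/2$, and Cai et al. (2026) to about 2.137. The best lower bound we know of is about 2.1126 (Charikar and Ramakrishnan, 2022). The closest result with limited feedback is that of Charikar et al. (2025), who go below 3 using rankings of triples.

The rules of Charikar et al. (2025) and Cai et al. (2026) are built from stable lotteries, which are equilibria of the same general kind as (3) below. Our reduction from distances to rankings, and the metrics in our lower bounds, come from the biased-metric framework of Charikar and Ramakrishnan (2022) and Charikar et al. (2024). The main new step is Lemma A.2.

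## 3 AIHF for a Diverse Population

### 3.1 The On-Policy Formulation

Let $\pi^0$ be a positive reference policy, and draw both responses of each comparison independently from $\pi^0$. With a tabular reward $R$, sigmoid $\sigma$ and demonstration weight $w>0$, the AIHF problem is
$$\begin{aligned}\max_R\quad &L(R)=w\sum_ip_i\log\pi_R(i)+\sum_{i\ne j}\pi^0_i\pi^0_j(1+M_{ij})\log\sigma\Big(\frac{R_i-R_j}{\beta}\Big)\\ \text{s.t.}\quad&\pi_R=\arg\max_\pi\ \big\{\pi^\top R-\beta D_{\rm KL}(\pi\|\pi^0)\big\}.\end{aligned}\tag{2}$$
Suppose this is repeated, with each output serving as the next reference. We identify the fixed points.

Since $\pi_R(i)\propto\pi^0_ie^{R_i/\beta}$, the objective is concave and invariant under adding a constant to $R$. Also $\pi_R=\pi^0$ exactly when $R$ is constant. Thus $\pi^0$ is a fixed point exactly when $\nabla L(0)=0$, where
$$\beta\,\partial_iL(0)=w(p_i-\pi_i^0)+\pi^0_i(M\pi^0)_i .$$
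The next definition extends this condition to policies with zero entries.

**Definition.** A policy $\pi$ is an *AIHF policy with weight $w$* if $\pi_i>0$ whenever $p_i>0$, and
$$w\frac{p_i}{\pi_i}+(M\pi)_i\le w\qquad\text{for all }i\in\mathcal A,\tag{3}$$
with the convention $0/0=0$.

The $\pi$-average of the left side is $w$, because $\pi^\top M\pi=0$. So equality holds on the support of $\pi$, and the positive AIHF policies are exactly the fixed points of (2).

**Lemma 3.1.** *An AIHF policy exists for all data $(p,M)$ and all $w>0$.*

### 3.2 Special Cases

As $w\to\infty$, condition (3) forces $\pi\to p$, which is SFT. As $w\to0$, every limit point satisfies $M\pi\le0$, which is Nash learning. A link of this kind between on-policy preference losses and Nash equilibria was observed by Calandriello et al. (2024). Both endpoints have distortion 3.

### 3.3 Why Does Joint Learning Outperform Separate Training?

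For $0<w\le1$, put
$$v=\big(\sqrt{1+w}-\sqrt{2w}\big)^2,\qquad \lambda=\frac{(1+w)(1+v)}2,\qquad D(w)=1+2\lambda .$$

**Theorem 3.1.** *Let $0<w\le1$, and let $\pi$ be any AIHF policy with weight $w$. For every population and every $o\in\mathcal A$,*
$$C(\pi)\ \le\ (1+\lambda+v)\,C(o)+(\lambda-v)\,C_0+(1+v)\,\bar\xi\ \le\ D(w)\,C(o)+2\bar\xi .$$
*Moreover $D(w)\le3-w(1-w)$, and $D(1/5)=(103-24\sqrt3)/25<2.458$.*

**Theorem 3.2.**

*(a) Suppose a rule outputs $\alpha\,\pi^{\rm D}(p)+(1-\alpha)\,\pi^{\rm P}(M)$, where $\pi^{\rm D}$ and $\pi^{\rm P}$ are label-symmetric and $\alpha\in[0,1]$ may depend on all the data. Then its distortion is at least 3.*

*(b) A rule whose output is supported on $\{i:p_i>0\}$ has distortion at least 3. This includes (1), for every reward model and every $\beta>0$.*

*(c) A rule that outputs AIHF policies with weight $w>0$ has distortion at least $2+\min\{w,1\}$.*

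Part (b) is the familiar obstruction for rules that select first choices (Gross et al., 2017), and is included for comparison. Theorem 3.1 and part (c) together show that AIHF has distortion below 3 exactly when $w<1$.

**Theorem 3.3.** *Every rule based on $(p,M)$ has distortion at least $13/6$.*

Since $13/6>2.166$, these data are strictly weaker than complete rankings, by the upper bound of Cai et al. (2026).

**Discussion.** Condition (3) allows mass far from the optimal response only if it is supported by demonstrations or by wins over nearer responses. A user who supplies either kind of support must herself be far from the optimum. The difficulty is that one user can supply wins at many different distances. The proof uses the transitivity of her ranking to bound their total effect.

Theorem 3.2 concerns the stated classes of rules. It does not claim that AIHF is the only way to go below 3.

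Two cases of Theorem 3.1 are worth recording.

*Ideal demonstrations.* Suppose users are noiseless and each can write her ideal response, so that $C_0=0$. At $w=1/2$ the factor becomes $1+\lambda+v<1.84$. The ratio for SFT still approaches 2, on a star with users at the leaves and a response at every vertex.

*Logit users.* Suppose each user ranks by $-d(u,i)+\beta G_i$, with independent standard Gumbel variables $G_i$. Her demonstrations then follow a softmax and her comparisons follow the Bradley–Terry model. This is the static model of Li et al. (2024) with a separate reward for each user. We have $\mathbb E\max_iG_i\le\log|\mathcal A|+1$ and $\mathbb E\max_i(-G_i)\le\log\mathbb E\sum_ie^{-G_i}=\log|\mathcal A|$. Since $\xi_u\le\beta(\max_iG_i-\min_iG_i)$,
$$C(\pi)\le D(w)\min_oC(o)+\beta\,(4\log|\mathcal A|+2).$$

## 4 Proposed Algorithm for On-Policy AIHF

In a large response space, demonstrations may never repeat, and $p$ cannot be estimated in total variation. The next lemma shows that only a one-dimensional projection of $p$ matters. It also allows (3) to hold approximately.

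**Lemma 4.1.** *Let $0<w\le1$, $\varepsilon\ge0$ and $o\in B\subseteq\mathcal A$. Let $q$ and $\pi$ be distributions on $B$, with $\pi$ positive, such that*
$$w\frac{q_i}{\pi_i}+(M\pi)_i\le w+\varepsilon\qquad\text{for all }i\in B.\tag{4}$$
*Put $F_t=\{i\in\mathcal A:d(i,o)>t\}$ and $W=\int_0^\infty\big(q(F_t)-p(F_t)\big)_+\,dt$. Then*
$$C(\pi)\le(1+\lambda+v)\,C(o)+(\lambda-v)\,C_0+(1+v)\,\bar\xi+\lambda W+\varepsilon\Delta .$$

Fix a nonempty pool $B_0\subseteq\mathcal A$ independently of the feedback, for example by sampling a pretrained model. Let $q$ be the empirical distribution of $n$ demonstrations, and let $B=B_0\cup\operatorname{supp}q$. We reach (4) by alternating two steps.

**Reward Step.** A response is rewarded for winning a comparison, and receives a bonus when it is generated rarely relative to its demonstration frequency. Set $\varphi_i\equiv0$ if $q_i=0$. Otherwise set
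$$\varphi_i(z)=\begin{cases}wq_i/z,& z\ge wq_i/3,\\ 6-9z/(wq_i),&0\le z<wq_i/3.\end{cases}$$
The second branch is the tangent to the first. Hence $\varphi_i$ is convex, takes values in $[0,6]$, and satisfies $z\varphi_i(z)\le wq_i$.

**Policy Step.** The policy is updated by the bandit algorithm Exp3.P (Auer et al., 2002). Solving preference games with no-regret learners follows Dudík et al. (2015) and Swamy et al. (2024).

> **Algorithm 1: On-Policy AIHF**
>
> **Input:** pool $B_0$, weight $w$, sample sizes $n$ and $K$, confidence $\delta$.
>
> Collect $n$ demonstrations, form $q$ and $B$, and start Exp3.P on $B$.
>
> **For** $k=1,\dots,K$, with current policy $\pi^k$:
>
> 1. **Data Sample.** Draw $i_k,j_k$ independently from $\pi^k$ and ask a fresh user to compare them. Set $s_k=1$ if $i_k$ wins, $s_k=-1$ if it loses, and $s_k=0$ if $i_k=j_k$.
> 2. **Reward Step.** Set $r_k=s_k+\varphi_{i_k}(\pi^k_{i_k})$.
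> 3. **Policy Step.** Give Exp3.P the gain $(r_k+1)/8$ for arm $i_k$.
>
> **Output:** $\bar\pi=\frac1K\sum_k\pi^k$.

**Theorem 4.1.** *Let $0<w\le1$, $0<\delta\le1/2$ and $N=|B_0|+n$. With probability at least $1-\delta$,*
$$C(\bar\pi)\le D(w)\min_{o\in B_0}C(o)+2\bar\xi+O\!\left(\Delta\sqrt{\frac{\log(1/\delta)}n}+\Delta\sqrt{\frac{N\log(N/\delta)}K}\right),$$
*where the implied constant is absolute.*

Each iteration takes $O(N)$ arithmetic operations. All proofs are in the Appendix.

## 5 Conclusion

In the metric model, the on-policy AIHF fixed point with $0<w<1$ has a worst-case guarantee that no amount of either kind of data provides alone. Relative to a candidate pool, this guarantee can be approached by asking each user a single question. The optimal distortion from demonstrations and preferences lies between $13/6$ and $2.458$, and its exact value remains open. Our results do not cover a single pass of AIHF over a frozen preference dataset, or restricted policy classes.

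## References

- E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 2018.
- E. Anshelevich, J. Postl. Randomized social choice functions under metric preferences. *JAIR*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- E. Bıyık et al. Learning reward functions from diverse sources of human feedback. *IJRR*, 2022.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- Z. Cai et al. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.
- D. Calandriello et al. Human alignment of large language models through online preference optimisation. arXiv:2403.08635, 2024.
- M. Charikar, P. Ramakrishnan. Metric distortion bounds for randomized social choice. *SODA*, 2022.
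- M. Charikar, P. Ramakrishnan, Z. Tan, K. Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.
- M. Charikar, P. Ramakrishnan, K. Wang, H. Wu. Breaking the metric voting distortion barrier. *JACM*, 2024.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- B. Fain, A. Goel, K. Munagala, N. Prabhu. Random dictators with a random referee. *AAAI*, 2019.
- F. Frank. An improved bound for the randomized metric distortion problem. arXiv:2608.17863, 2026.
- A. Goel, A. Krishnaswamy, K. Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. *EC*, 2017.
- P. Gölz, N. Haghtalab, K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.
- S. Gross, E. Anshelevich, L. Xia. Vote until two of you agree. *AAAI*, 2017.
- B. Ibarz et al. Reward learning from human preferences and demonstrations in Atari. *NeurIPS*, 2018.
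- C. Li, S. Zeng, Z. Liao, J. Li, D. Kang, A. Garcia, M. Hong. Learning reward and policy jointly from demonstration and preference improves alignment. arXiv:2406.06874, 2024.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- R.-R. Maura-Rivero et al. Jackpot! Alignment as a maximal lottery. arXiv:2501.19266, 2025.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- L. Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.
- G. Swamy et al. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.
- Q. Ye. Half veto, half maximal lottery, five-halves distortion. arXiv:2608.21202, 2026.

## A Appendix

### A.1 Useful Lemmas

Fix $0<w\le1$. Rationalizing the definition of $v$ gives
$$v=\frac{(1-w)^2}{(\sqrt{1+w}+\sqrt{2w})^2}\le\frac{(1-w)^2}{1+w}\le1.\tag{5}$$
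Hence $D(w)\le2+w+(1-w)^2=3-w(1-w)$. Put $a=(1+v)/2$. Then $\lambda=a(1+w)$ and $v\le a\le\lambda\le1$.

For $c\in(0,1]$, define the multiplier
$$\kappa(c)=\max\Big\{\frac ac,\ \frac1{c+w}\Big\},\qquad\text{so that}\qquad a\le c\,\kappa(c)\le1 .$$
For $b\in[0,1]$, define
$$T(b,c,y)=1-c-y+\kappa(c)\big[2y(c-b)-(1-c)(c+w)\big],$$
$$V(b)=\sup_{0<c\le1}\ (1-c)\,\kappa(c)\,(c-w-2b).$$
The function $V$ is a supremum of nonincreasing affine functions, so it is convex and nonincreasing. Taking $c=1$ shows $V\ge0$. Also $V(1)=0$.

**Lemma A.1.** *We have $V(0)\le v$. For $0<c\le1$, $0\le b\le c$ and $0\le y\le1-c$,*
$$T(b,c,y)+V(c+y)\le V(b),\tag{6}$$
$$T(0,c,y)+w\kappa(c)+V(c+y)\le\lambda.\tag{7}$$

*Proof.* **The bound on $V(0)$.** With $r=c+w$, the AM–GM inequality gives
$$\frac{(1-c)(c-w)}{c+w}=1+3w-r-\frac{2w(1+w)}r\le1+3w-2\sqrt{2w(1+w)}=v.\tag{8}$$
This handles the branch $\kappa(c)=1/(c+w)$.

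For the other branch, put $s=\sqrt w$. AM–GM gives $(1-c)(c-w)/c\le(1-s)^2$, so it suffices to show $a(1-s)^2\le v$. This is equivalent to $(1-s)^2\le v(1+2s-s^2)$. Now
$$(\sqrt{1+w}+\sqrt{2w})^2=1+3s^2+2s\sqrt{2(1+s^2)}\le(1+s)(1+3s).$$
By (5), $v\ge(1-s)^2(1+s)/(1+3s)$. The claim follows from
$$(1+s)(1+2s-s^2)=1+3s+s^2-s^3\ge1+3s.$$

The left sides of (6) and (7) are convex in $y$. It therefore suffices to check $y=0$ and $y=1-c$.

**Proof of (6).** At $y=0$, we have $T=(1-c)\big(1-\kappa(c)(c+w)\big)\le0$ and $V(c)\le V(b)$. At $y=1-c$, we have $T=(1-c)\kappa(c)(c-w-2b)\le V(b)$ and $V(1)=0$.

**Proof of (7).** Write $\gamma=c\kappa(c)\in[a,1]$. At $y=0$, the left side equals
$$(1-c)(1-\gamma)+\gamma w+V(c)\ \le\ 1-\gamma(1-w)+v\ \le\ 2a-a(1-w)=\lambda .$$
At $y=1-c$, it equals $\gamma(1-c+w)$. If $\gamma=a$, this is at most $\lambda$. Otherwise $\gamma=c/(c+w)>a\ge1/2$, so $c>w$. Then (8) gives
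$$2\gamma(1-c+w)=\frac{(1-c)(c-w)}{c+w}+(1-c)+\frac{2cw}{c+w}\le v+(1-c)+c=2a\le2\lambda.\qquad\blacksquare$$

The next lemma concerns a single ranking $\succ$ of a finite set $B$. Let $\pi$ be a positive distribution on $B$, and let $x_i\ge0$ be numbers with $x_o=0$ for some $o\in B$. For $t\ge0$, define
$$m_i=\min_{j\preceq i}x_j,\qquad c(t)=\pi\{i:x_i\le t\},\qquad I(t)=\sum_{\substack{i\succ j\\ x_j\le t<x_i}}\pi_i\pi_j .\tag{9}$$
Thus $I(t)$ is the mass of pairs in which a response beyond level $t$ beats one within level $t$. Note that $c(t)\ge\pi_o>0$.

**Lemma A.2.** *Suppose $0\le h\le g$ and $x_i-m_i\le g$ for all $i\in B$. Then*
$$\sum_i\pi_im_i+\int_0^\infty\kappa(c(t))\Big[2I(t)+w\mathbf 1\{t<h\}-(1-c(t))(c(t)+w)\Big]dt\ \le\ vg+(\lambda-v)h .$$

*Proof.* The left side does not involve $g$, so the case $g=0$ follows by letting $g\downarrow0$. Assume $g>0$.

Let $y(t)=\pi\{i:m_i\le t<x_i\}$. Since $m_i\le x_i$,
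$$\sum_i\pi_im_i=\int_0^\infty\big(1-c(t)-y(t)\big)\,dt.$$
The left side of the lemma is therefore $\int_0^\infty\Phi(t)\,dt$, where
$$\Phi=1-c-y+\kappa(c)\big[2I+w\mathbf 1\{t<h\}-(1-c)(c+w)\big].$$
The function $\Phi$ is bounded and vanishes for large $t$.

We sum $\Phi$ along a grid of spacing $g$. Fix $s\in[0,g)$ and put $t_n=s+ng$ for $n\ge-1$. For $n\ge0$, let
$$c_n=c(t_n),\qquad y_n=y(t_n),\qquad b_n=\pi\{j:m_j\le t_{n-1}\}.$$
Then $b_0=0$ and $b_{n+1}=c_n+y_n$. If $m_j\le t_{n-1}$, then $x_j\le t_n$. Hence $b_n\le c_n$, and the set $\{j:x_j\le t_n,\ m_j>t_{n-1}\}$ has mass $c_n-b_n$.

Consider a pair $i\succ j$ counted in $I(t_n)$. We have $m_i\le x_j\le t_n<x_i$, so $i$ is counted in $y_n$. By transitivity, every response ranked weakly below $j$ is also below $i$. Therefore
$$m_j\ge m_i\ge x_i-g>t_{n-1}.$$
It follows that $I(t_n)\le y_n(c_n-b_n)$.

For $n\ge1$ we have $t_n\ge g\ge h$. Thus
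$$\Phi(t_n)\le T(b_n,c_n,y_n)+w\kappa(c_0)\,\mathbf 1\{n=0,\ s<h\}.$$
By (6), $T(b_n,c_n,y_n)\le V(b_n)-V(b_{n+1})$. Since $V\ge0$, telescoping gives $\sum_{n\ge1}\Phi(t_n)\le V(c_0+y_0)$.

Now add the term $n=0$. If $s<h$, the total is at most $\lambda$ by (7). If $s\ge h$, it is at most $V(0)\le v$ by (6). Hence
$$\int_0^\infty\Phi(t)\,dt=\int_0^g\sum_{n\ge0}\Phi(s+ng)\,ds\le\lambda h+v(g-h).\qquad\blacksquare$$

### A.2 Proof of Lemma 3.1

First let $p$ be positive. For each policy $\pi$, the function $\nu\mapsto w\sum_ip_i\log\nu_i+\nu^\top M\pi$ has a unique maximizer on the simplex, and this maximizer is positive. Its optimality condition is
$$wp_i/\nu_i+(M\pi)_i=w+\nu^\top M\pi\qquad\text{for all }i.$$
So $\nu_i\ge wp_i/(w+2)$. By the maximum theorem on this compact set, $\nu$ depends continuously on $\pi$. Brouwer's theorem gives a fixed point $\nu=\pi$, which satisfies (3) with equality.

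For general $p$, take positive distributions converging to $p$, and a convergent subsequence of the corresponding solutions. The lower bound above keeps $\pi_i$ positive where $p_i>0$, so (3) passes to the limit there. Where $p_i=0$, the inequality $(M\pi)_i\le w$ passes to the limit. $\blacksquare$

### A.3 Proof of Lemma 4.1

Put $x_i=d(i,o)$ for $i\in\mathcal A$. Define $c(t)$, $m_{u,i}$ and $I_u(t)$ by (9), using the ranking of user $u$ restricted to $B$.

**Step 1: From distances to rankings.** If $i\succeq_u j$, then
$$d(u,i)\le d(u,j)+\xi_u\le d(u,o)+x_j+\xi_u.$$
Minimizing over $j\in B$ and averaging gives
$$C(\pi)\le C(o)+\bar\xi+\mathbb E\sum_i\pi_im_{u,i}.\tag{10}$$
Put $g_u=2d(u,o)+\xi_u$. Since $x_i\le d(u,i)+d(u,o)$, the first display also gives $x_i-x_j\le g_u$ whenever $i\succeq_uj$. In particular, $x_i-m_{u,i}\le g_u$ for $i\in B$, and $x_{\tau_u}\le g_u$.

**Step 2: Summing the AIHF condition.** Fix $t$ and write $c=c(t)$. Multiply (4) by $\pi_i$ and sum over $i\in B\setminus F_t$. Pairs inside this set cancel by skew-symmetry. Pairs that cross level $t$ contribute $c(1-c)-2\,\mathbb EI_u(t)$. Thus
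$$w\big(1-q(F_t)\big)+c(1-c)-2\,\mathbb EI_u(t)\le(w+\varepsilon)c .$$
Equivalently,
$$Q(t):=2\,\mathbb EI_u(t)+wq(F_t)-(1-c)(c+w)\ \ge\ -\varepsilon c .$$
We have $c\kappa(c)\le1$, and $Q(t)=0$ for $t\ge\Delta$. Therefore
$$\int_0^\infty\kappa(c(t))\,Q(t)\,dt\ge-\varepsilon\Delta.\tag{11}$$

**Step 3: Averaging over users.** On an extended probability space, let $h$ have the law of $x_i$ under $i\sim q$, coupled with $x_{\tau_u}$ through their quantile functions. Then $\Pr(h>t)=q(F_t)$, and
$$\mathbb E(h-x_{\tau_u})_+=\int_0^\infty\Pr(x_{\tau_u}\le t<h)\,dt=W.$$
Apply Lemma A.2 with $g=g_u+(h-x_{\tau_u})_+$, which is at least $h$ by Step 1. Since $\lambda\ge v$, the right side of that lemma is at most
$$vg_u+(\lambda-v)x_{\tau_u}+\lambda(h-x_{\tau_u})_+.$$
The bracket in the lemma has expectation $Q(t)$. Taking expectations and using (11),
$$\mathbb E\sum_i\pi_im_{u,i}\le v\,\mathbb Eg_u+(\lambda-v)\,\mathbb Ex_{\tau_u}+\lambda W+\varepsilon\Delta .$$
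Finally, $\mathbb Eg_u=2C(o)+\bar\xi$ and $\mathbb Ex_{\tau_u}\le C(o)+C_0$. Substituting into (10) proves the lemma. $\blacksquare$

Since $C_0\le C(o)+\bar\xi$ and $\lambda\le1$, the lemma also gives
$$C(\pi)\le D(w)\,C(o)+2\bar\xi+W+\varepsilon\Delta.\tag{12}$$

### A.4 Proof of Theorem 3.1

Take $B=\mathcal A$ and $q=p$, so that $W=0$. Mix $\pi$ with the uniform distribution, giving the latter weight $\eta>0$. The mixture is positive and satisfies (4) with an $\varepsilon$ that tends to zero with $\eta$. Apply Lemma 4.1 and let $\eta\to0$ to obtain the first inequality. The second follows as in (12).

The bound on $D(w)$ was proved after (5). At $w=1/5$ we have $v=(8-4\sqrt3)/5$, which gives the stated value. $\blacksquare$

### A.5 Proofs of Theorems 3.2 and 3.3

We use the biased metrics of Charikar and Ramakrishnan (2022), and include the short verification.

**Lemma A.3.** *Consider finitely many user types. Let $x_i\ge0$ with $x_o=0$, and suppose $x_i-x_j\le g_u$ whenever $i\succeq_uj$. Put $m_{u,i}=\min_{j\preceq_ui}x_j$. Then the rankings are noiseless for a pseudometric in which*
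$$C(o)=\tfrac12\,\mathbb Eg_u,\qquad C(i)-C(o)=\mathbb E\,m_{u,i}.$$

*Proof.* Set $d(u,i)=g_u/2+m_{u,i}$. This is nondecreasing down the ranking of $u$ and gives the stated costs. For any user $u'$ and response $j$,
$$d(u,i)\le g_u/2+x_i\le g_u/2+g_{u'}+m_{u',i}\le d(u,j)+d(u',j)+d(u',i).$$
So in the complete bipartite graph of users and responses, no path is shorter than the edge joining its ends. The shortest-path pseudometric therefore extends $d$. $\blacksquare$

We call $\mathbb Em_{u,i}$ the *excess* of $i$. Rankings below are written as sequences of blocks, and each block is ordered uniformly at random. To *promote* a set means to move its highest-ranked member to the front of the ranking. Throughout, $k\ge3$.

**Proof of Theorem 3.2(a).** Take blocks $O,Y,Z$ of sizes $k,k,k^2$. Put $x=0$ on $O$ and $x=1$ elsewhere.

- Half the users rank $O\succ Z\succ Y$ and have $g_u=0$.
- The other half rank $Z\succ O\succ Y$, promote $Y$, and have $g_u=1$.

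For $o\in O$ we have $C(o)=1/4$. The excess is $0$ on $O$, $1/2$ on $Z$, and $1-1/(2k)$ on $Y$.

The distribution $p$ is uniform on $O\cup Y$. By symmetry, $\pi^{\rm D}$ is constant on $O\cup Y$, so its mean excess is at least $1/2-1/(4k)$.

The matrix $M$ vanishes on $(O\cup Z)^2$ and equals $1-1/k$ on $(O\cup Z)\times Y$. By symmetry, $\pi^{\rm P}$ is constant on $O\cup Z$. Hence $\pi^{\rm P}(O)\le1/(k+1)$, and its mean excess is at least $k/(2k+2)$.

Both bounds tend to $1/2$ as $k\to\infty$. Every mixture therefore has cost ratio at least $3-o(1)$. $\blacksquare$

**Proof of Theorem 3.2(b) and (c).** Take sets $U$ and $Y$ of size $k$. For $o\in U$, put $Z=U\setminus\{o\}$. Half the users rank $o\succ Z\succ Y$, half rank $Z\succ o\succ Y$, and all promote $Y$.

Then $p$ is uniform on $Y$. The matrix $M$ vanishes within $U$ and within $Y$, and equals $1-2/k$ on $U\times Y$. These data do not depend on $o$. We may therefore choose $o$ to be a member of $U$ with the least probability under the rule's output $\pi$.

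Put $x_o=0$, $x=1$ elsewhere, and $g_u=1$. Then $C(o)=1/2$, and the excess is $1/2$ on $Z$ and $1-1/k$ on $Y$. Since $\pi(Z)\ge(1-1/k)\pi(U)$,
$$C(\pi)/C(o)\ge1+(1-1/k)\big(1+\pi(Y)\big).$$
In case (b), $\pi(Y)=1$. In case (c), either $\pi(Y)=1$ or some $i\in U$ has $\pi_i>0$. In the latter event (3) is an equality at $i$, which reads $(1-2/k)\pi(Y)=w$. So $\pi(Y)\ge\min\{w,1\}$. Let $k\to\infty$. $\blacksquare$

**Proof of Theorem 3.3.** Take sets $U$ and $Y$ of sizes $k$ and $2k$. A *scenario* consists of a response $o\in U$ and a partition of $Y$ into sets $Y_1,Y_2$ of size $k$. Put $Z=U\setminus\{o\}$ and $e=3/(8k)$. Users have the following rankings, after which each promotes $Y$.

| Mass | Ranking | $g_u$ |
|---|---|---|
| $3/8-e$ | $o\succ Y_1\succ Y_2\succ Z$ | 1 |
| $e$ | $o\succ Y_1\succ Z\succ Y_2$ | 1 |
| $1/8$ | $o\succ Z\succ Y_1\succ Y_2$ | 1 |
| $3/8-e$ | $Z\succ Y_2\succ Y_1\succ o$ | 2 |
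| $e$ | $Z\succ Y_2\succ o\succ Y_1$ | 2 |
| $1/8$ | $Z\succ o\succ Y_2\succ Y_1$ | 2 |

The distribution $p$ is uniform on $Y$, and $M$ vanishes within $U$ and within $Y$. A member of $Y_1$ beats a member of $Z$ with probability $3/8+1/(8k)$. It beats $o$ with probability $1/(2k)+3/8-e$, which is the same number. The last three rankings arise from the first three by exchanging $o$ with $Z$ and $Y_1$ with $Y_2$, so the same probabilities hold for $Y_2$. Thus all scenarios produce the same data, and the rule returns the same policy $\pi$ in each.

Put $x_o=0$, $x=1$ on $Y_1$, and $x=2$ on $Y_2\cup Z$. The listed $g_u$ satisfy Lemma A.3, because in the first three rows no response with $x=2$ precedes $o$. Hence $C(o)=3/4$. The excess is at least

- $2\cdot\frac38+\frac18=\frac78$ on $Z$, from the first three rows;
- $\frac12(1-\frac1k)+\frac18$ on $Y_1$, from the first three rows and the last;
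- $1+\frac18(1-\frac1k)$ on $Y_2$, from the same four rows.

Under a uniformly random scenario, every response therefore has expected excess at least $\frac78(1-\frac1k)$. In some scenario, $C(\pi)/C(o)\ge1+\frac76(1-\frac1k)$. Let $k\to\infty$. $\blacksquare$

### A.6 Proof of Theorem 4.1

We use two published results.

**Exp3.P** (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). Consider at most $N$ arms and $K$ rounds, with gains in $[0,1]$ that may depend on the past. Suitably tuned, Exp3.P uses positive sampling distributions. With probability at least $1-\delta$, its total gain is within $O(\sqrt{KN\log(N/\delta)})$ of that of every fixed arm.

**The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function of $n$ i.i.d. real samples is uniformly within $\sqrt{\log(2/\delta)/(2n)}$ of the true one, with probability at least $1-\delta$.

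Let $o$ minimize $C$ over $B_0$. It does not depend on the demonstrations. Applying the second result to their distances from $o$ gives, with probability at least $1-\delta/3$,
$$W\le\Delta\sqrt{\log(6/\delta)/(2n)}.\tag{13}$$

Now condition on the demonstrations. For $i\in B$, let $s_k(i)\in\{-1,0,1\}$ be the outcome that the $k$-th user would report for $i$ against $j_k$. Put
$$r_k(i)=s_k(i)+\varphi_i(\pi_i^k)\in[-1,7].$$
Given the past, this vector is independent of $i_k$, and $r_k=r_k(i_k)$. So the Exp3.P guarantee applies. The conditional means are
$$\mathbb E[r_k(i)\mid\text{past}]=(M\pi^k)_i+\varphi_i(\pi^k_i),\qquad \mathbb E[r_k\mid\text{past}]=\sum_i\pi_i^k\varphi_i(\pi^k_i)\le w .$$
Combine the regret bound with the Azuma–Hoeffding inequality for these at most $N+1$ bounded sequences. With probability at least $1-2\delta/3$, for every $i\in B$,
$$\varphi_i(\bar\pi_i)+(M\bar\pi)_i\ \le\ \frac1K\sum_{k=1}^K\big[\varphi_i(\pi^k_i)+(M\pi^k)_i\big]\ \le\ w+\varepsilon,$$
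where $\varepsilon=O(\sqrt{N\log(N/\delta)/K})$. The first inequality uses the convexity of $\varphi_i$.

If $\varepsilon>1$, the theorem follows from $C(\bar\pi)\le C(o)+\Delta$. Otherwise $\varphi_i(\bar\pi_i)\le w+\varepsilon+1\le3$. The tangent branch of $\varphi_i$ takes only values above 3, so $\varphi_i(\bar\pi_i)=wq_i/\bar\pi_i$ for every $i\in B$. Thus $\bar\pi$ satisfies (4), and (12) and (13) complete the proof. $\blacksquare$
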